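# ON LIPSCHITZ DEPENDENCE ON THE FOLLOWER'S OPTIMAL VALUE IN RISK AVERSE STOCHASTIC BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leader's cost in a stochastic bilevel program depends on the follower's optimal solution, which is far less stable than the follower's optimal value. This work asks how much of that instability a mean risk objective can detect. Suppose that the leader's cost is a convex Lipschitz function of some linear features of the solution. Suppose also that the follower's prices for these features carry a noise that enters nowhere else and has finite Fisher information of order $p$. Then, for every convex, nondecreasing, law-invariant Lipschitz functional on $L^p$, the objective is Lipschitz in the follower's optimal value function. The lower level may be nonconvex and have several solutions. The best constant is determined for positive log-concave densities, and a parallel estimate is proved for convex quadratic followers with randomly translated feasible sets. If the leader's cost is only a difference of convex Lipschitz functions, or only Lipschitz, the best Hölder exponents for bounded features and Gaussian noise are $1/p$ and $\min\{1/2,1/p\}$.

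**Key words.** Stochastic bilevel programming, mean risk models, Lipschitz stability, convex order, Fisher information

**AMS subject classifications.** 90C15, 90C31, 60E15

## 1. Introduction.

In a bilevel problem, a leader commits to a decision, a follower answers by solving an optimization problem, and the leader bears the cost of the answer. In the stochastic version, a random parameter is revealed between the two moves, and the leader evaluates the resulting random cost by a risk functional.

In two-stage programming this cost is the follower's optimal value. In general it depends on the follower's optimal solution, which Claus [7] identifies as the reason why bilevel models are less stable. He proves weak continuity of mean risk objectives for quadratic followers that either have unique solutions or are convex with right-hand side uncertainty. The proofs rest on Lipschitz continuity of the solution mapping, as do the Lipschitz estimates for linear followers in [4], [5]. The constants come from error bounds for linear systems ([13]) and can blow up when constraints are nearly parallel. Outside these cases, the solution may jump. Later works treat continuity for linear followers with random costs ([8]), smoothing of strongly convex followers by cost perturbations ([12]), and Lipschitz continuity under beliefs about the follower's selection ([9]).

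The question studied here is whether the mean risk objective notices the difference between solutions and values at all. *If the optimal value functions of two followers differ by at most $\alpha$, how far apart can the leader's objectives $Q$ and $\tilde Q$ be?*

Without randomness, they need not be close. With random prices, the solution is the gradient of a convex function. Such gradients are $\alpha^{1/2}$-close in the mean ([6]), and the square root is known to be unavoidable even for the associated measures ([11]). One would therefore expect a square root at best.

For a convex leader's cost, there is in fact no loss. Let the leader pay $g(By)$ for the response $y$, where $g$ is convex and Lipschitz, and let the follower receive a random reward $\xi^\top By$. Theorem 1 gives
$$|Q-\tilde Q|\le 2\alpha\,\|\max\{g^\infty(S),0\}\|_p$$
for all risk functionals of [7] that are 1-Lipschitz on $L^p$. Here $S\in L^p$ is the score of $\xi$ and $g^\infty$ is the recession function of $g$. No data of the follower enter the constant, and a linear leader's cost requires only scalar noise. The constant is optimal for positive log-concave densities. For Gaussian noise and bounded $By$, the best exponents of $\alpha$ are as follows.

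| Leader's cost $g$ | Exponent |
|---|---|
| convex and Lipschitz | $1$ |
| difference of two such functions | $1/p$ |
| Lipschitz | $\min\{1/2,\,1/p\}$ |

The case of the expectation and linear $g$ is classical. It combines the envelope theorem with an integration by parts, as in the theory of the Steiner point ([19]), auctions ([14]) and perturbed optimizers ([3]). The extension to nonlinear costs and risk aversion rests on a comparison in the convex order (Lemma 2), which appears to be new. Its geometric prototype is the monotonicity of mixed volumes ([19]). Its proof uses the sign of the trace of a product of semidefinite matrices, a device also used in [10]. The upper bound in the last row of the table is a weighted variant of [6].

Section 2 fixes the model and Section 3 proves the comparison. Sections 4 and 5 apply it to uncertain costs and right-hand sides. Section 6 examines the constant and the hypotheses. Section 7 derives stability estimates whose constants involve a Slater margin in place of an error bound constant.

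## 2. Setting.

As in [7], consider the lower level problem
$$v(x,z)=\min_y\{y^\top Dy+j(x,z)^\top y\mid Ay\le h(x,z)\},$$
where $x\in X\subseteq\mathbb R^n$, $y\in\mathbb R^m$, $z\in\mathbb R^s$, and $D$ is symmetric but possibly indefinite. Denote the solution set by $C(x,z)$. The optimistic leader's cost is
$$f(x,z)=c(x,z)+\inf\{q(y)\mid y\in C(x,z)\},$$
and the pessimistic one has a supremum instead. All results cover both. All data are Borel measurable.

Fix $p\in[1,\infty)$ and split the random vector as $z=(\xi,\eta)$ with $\xi\in\mathbb R^d$. Gradients of functions of $z$ are taken in $\xi$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm, and $t_+=\max\{t,0\}$. Assume that

- **(A1)** given $\eta$, the vector $\xi$ has a jointly measurable density $\pi(\cdot\mid\eta)\in W^{1,1}(\mathbb R^d)$ whose score $S:=-\nabla\pi/\pi$ belongs to $L^p$, and
- **(A2)** $c$ does not depend on $\xi$, and $c(x,\eta)\in L^p$.

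*Remark 1.* The quantity $\mathbb E\|S\|^p$ is the Fisher information of order $p$. For $\xi\sim N(0,\sigma^2I)$ one has $S=\xi/\sigma^2$, and for logistic or Laplace noise $S$ is bounded. The law of $\eta$ may be discrete.

Until Section 7, $x$ is fixed and omitted. A second follower, marked by tildes, faces the same $z$ and a leader with the same $c$. The followers are compared only through their optimal values:

- **(V)** there are functions $v_0$, $\alpha\ge0$ and $\beta\ge 0$ of $\eta$ such that
$$|v-\tilde v-v_0|\le\delta:=\alpha+\beta\|\xi\|\quad\text{for all }z,$$
and $\beta$ and $\delta(1+\|S\|)$ belong to $L^p$.

For a convex, $L$-Lipschitz function $g:\mathbb R^d\to\mathbb R$, set $g^\infty(a)=\lim_{t\to\infty}g(ta)/t$ and $\hat g=(g^\infty)_+$. The function $\hat g$ is sublinear and $L$-Lipschitz, and
$$g(a+tb)\le g(a)+t\hat g(b)\qquad(t\ge0).\tag{1}$$

## 3. Mean risk objective functions and the convex order.

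Let $\rho:L^p\to\mathbb R$ be convex, nondecreasing and law-invariant on an atomless probability space. The objective is $Q(x,\mu)=\rho(f(x,z))$, where $z$ has law $\mu$. Every such $\rho$ is continuous ([18, Proposition 3.1]), and hence Lipschitz if it is positively homogeneous.

Write $Y\le_{\rm icx}Y'$ if $\mathbb E(Y-t)_+\le\mathbb E(Y'-t)_+$ for all $t\in\mathbb R$. The following lemma is essentially known (see [2]).

**Lemma 1.** *Let $Y,\tilde Y,T\in L^p$ satisfy $Y\le_{\rm icx}\tilde Y+T$. If $\rho$ is $\Lambda$-Lipschitz, then*
$$\rho(Y)-\rho(\tilde Y)\le\Lambda\|T\|_p.\tag{2}$$
*For arbitrary $\rho$ and any family of laws with uniformly integrable $p$-th moments, there is a constant $\Lambda$ such that (2) holds whenever the laws of $Y$ and $\tilde Y$ belong to the family.*

*Proof.* Put $Y'=\tilde Y+T$. By Strassen's theorem [20], there are versions with $Y\le\mathbb E[Y'\mid Y]$. Averages of conditionally independent copies of $Y'$ given $Y$ converge to $\mathbb E[Y'\mid Y]$ in $L^p$. The properties of $\rho$ thus give $\rho(Y)\le\rho(Y')$, and the first claim follows.

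The quantile functions of the family form a relatively compact subset of $L^p(0,1)$, and passing to quantile functions does not increase $L^p$ distances. By continuity, there are $r,b>0$ such that $|\rho|\le b$ within distance $r$ of every variable whose law is in the family. Then (2) holds with $\Lambda=2b/r$, by convexity if $\|T\|_p\le r$ and trivially otherwise. ∎

From now on, $\Lambda$ denotes a constant provided by either part of Lemma 1.

**Lemma 2.** *Let $\xi$ have a density $\pi\in W^{1,1}(\mathbb R^d)$ with score $S$. Let $u:\mathbb R^d\to\mathbb R$ be convex and let $w\ge0$ be locally Lipschitz. If $\nabla u$, $w$, $\nabla w$ and $wS$ are integrable with respect to $\pi$, then*
$$\mathbb E\,\Phi(\nabla u)\le\mathbb E\,\Phi(\nabla u-\nabla w+wS)$$
*for every convex Lipschitz function $\Phi:\mathbb R^d\to\mathbb R$.*

*Proof.* Mollifications of $\Phi$ converge uniformly, so $\Phi$ may be assumed smooth. The field $G=\nabla\Phi\circ\nabla u$ is bounded. The mollifications $u_\varepsilon$ of $u$ are convex, so
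$$\operatorname{div}(\nabla\Phi\circ\nabla u_\varepsilon)=\operatorname{tr}\big(\nabla^2\Phi(\nabla u_\varepsilon)\,\nabla^2u_\varepsilon\big)\ge0,$$
both matrices being positive semidefinite.

Since $\nabla u_\varepsilon\to\nabla u$ almost everywhere, dominated convergence gives $\int G^\top\nabla\chi\le0$ for all nonnegative $\chi\in C_c^\infty$. By density, this extends to all nonnegative $\chi\in W^{1,1}$.

Take $\chi=w\pi$. Its gradient is $(\nabla w-wS)\pi$, because $\nabla\pi=0$ almost everywhere on $\{\pi=0\}$. Hence $\chi\in W^{1,1}$ and
$$\mathbb E[G^\top\nabla w]\le\mathbb E[w\,G^\top S].\tag{3}$$
Convexity gives $\Phi(\nabla u-\nabla w+wS)\ge\Phi(\nabla u)+G^\top(wS-\nabla w)$. Taking expectations completes the proof. ∎

**Proposition 1.** *Assume (A1) and (A2), and let $g$ be convex and $L$-Lipschitz. Let $u,\tilde u$ be real-valued Borel functions of $z$ that are convex in $\xi$, have gradients in $L^p$, and satisfy (V) in place of $v,\tilde v$. Then*
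$$\big|\rho(c+g(\nabla u))-\rho(c+g(\nabla\tilde u))\big|\le\Lambda\,\|2\delta\hat g(S)+L\beta\|_p.$$

*Proof.* Put $w=u-\tilde u-v_0+\delta$, so that $0\le w\le2\delta$. Also $\nabla u-\nabla w=\nabla\tilde u-\nabla\delta$ and $\|\nabla\delta\|\le\beta$. By (1),
$$g(\nabla u-\nabla w+wS)\le g(\nabla\tilde u)+T,\qquad T:=2\delta\hat g(S)+L\beta.$$
For almost every $\eta$, Lemma 2 applies to $\pi(\cdot\mid\eta)$ and $\Phi=(c(\eta)+g-t)_+$. Integration over $\eta$ yields
$$c+g(\nabla u)\le_{\rm icx}c+g(\nabla\tilde u)+T.$$
Apply Lemma 1, then exchange $u$ and $\tilde u$. ∎

## 4. Quadratic lower level problem with cost uncertainty.

Assume that

- **(F1)** $j(x,z)=j_0(x,\eta)-B^\top\xi$, $h(x,z)=h_0(x,\eta)$ and $q(y)=g(By)$ for a matrix $B\in\mathbb R^{d\times m}$, and
- **(F2)** the lower level problem is solvable for all $z$, and $\nabla v\in L^p$.

*Remark 2.* A linear $q$ fits (F1) with $d=1$ and $g(a)=a$. Any $q$ fits with $B=I$. Under (F1), condition (F2) holds if the feasible sets are nonempty and uniformly bounded.

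**Theorem 1.** *Assume (A1), (A2) and (V). Let both followers satisfy (F1) and (F2) with the same convex, $L$-Lipschitz $g$. Then the optimistic and pessimistic costs agree almost surely, and*
$$|Q-\tilde Q|\le\Lambda\,\|2\delta\hat g(S)+L\beta\|_p.\tag{4}$$
*In particular, if $v-\tilde v$ is bounded, then*
$$|Q-\tilde Q|\le2\Lambda\,\|\hat g(S)\|_p\,\|v-\tilde v\|_\infty.\tag{5}$$

*Proof.* The function
$$u:=-v=\max_y\{\xi^\top By-y^\top Dy-j_0^\top y\mid Ay\le h_0\}$$
is finite and convex in $\xi$. For every $y\in C(z)$, the vector $By$ is a subgradient. By (A1), $u$ is almost surely differentiable in $\xi$. Hence $f=c+g(\nabla u)$ almost surely under either approach. The same holds for the second follower, and Proposition 1 applies. ∎

*Remark 3.* The proof uses only that $\xi$ enters through the term $\xi^\top By$. The matrices $A$ and $D$ may depend on $\eta$, variables may be required to be integer, and the two followers may have different dimensions.

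**Corollary 1.** *Assume (A1), (A2) and (F1) with $g$ convex and Lipschitz. Let the feasible sets be nonempty and contained in $\{\|y\|\le R\}$. Then replacing $D$ by $D+\varepsilon I$ with $\varepsilon>0$ changes $Q$ by at most $\Lambda\varepsilon R^2\|\hat g(S)\|_p$.*

*Proof.* Since $0\le\tilde v-v\le\varepsilon R^2$, (V) holds with $\alpha=-v_0=\varepsilon R^2/2$ and $\beta=0$. ∎

Under these assumptions, a convex follower can therefore be replaced by a uniquely solvable one at an error linear in $\varepsilon$.

## 5. Quadratic lower level problem with a randomly translated feasible set.

The quadratic term allows noise in the right-hand side to take the place of noise in the costs. Assume that

- **(T1)** $d=m$, $D$ is positive semidefinite, $j$ is constant and $h(x,z)=h_0(x,\eta)+A\xi$, and
- **(T2)** $q$ is convex, Lipschitz and constant along $\ker D$.

Set $g(a)=q(\tfrac12D^+(a-j))$, where $D^+$ is the pseudoinverse, and let $L$ be a Lipschitz constant of $g$. Then $g$ is convex and $q(y)=g(2Dy+j)$.

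**Theorem 2.** *Assume (A1), (A2) and (V). Let both followers satisfy (T1), (T2) and (F2) with the same $D$, $j$ and $q$. Then (4) holds.*

*Proof.* Substituting $y=y'+\xi$ shows that $v$ is the minimum, over $\{Ay'\le h_0\}$, of a function that is jointly convex in $(y',\xi)$. Thus $v$ is convex in $\xi$.

If $y$ is optimal at $\xi$, then $y+e$ is feasible at $\xi+e$. Therefore
$$v(\xi+e,\eta)\le v(\xi,\eta)+(2Dy+j)^\top e+e^\top De\quad\text{for all }e.$$
The only subgradient is consequently $2Dy+j$, and $f=c+g(\nabla v)$. Apply Proposition 1 with $u=v$ and $\tilde u=\tilde v$. ∎

*Remark 4.* The condition on $\ker D$ is void for positive definite $D$ and is necessary otherwise. Let $e\in\ker D$ and $\xi\in L^p$. The followers with feasible sets $\{\xi\}$ and $\{\xi+te\}$ satisfy (V) with $\delta=0$. An estimate like (4) would make $\mathbb Eq(\xi+te)$ independent of $t$. This forces $q^\infty(\pm e)=0$, so that $q$ is constant along $e$.

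## 6. Sharpness.

In this section (F1) holds, $\eta$ is absent and $c$ is a constant. Every polyhedral function $u(\xi)=\max_i(a_i^\top\xi-b_i)$ equals $-v$ for a linear follower, namely
$$\min\{b-\xi^\top a\mid y=(a,b)\in\operatorname{conv}\{(a_i,b_i)\}\},\qquad By=a.$$
Followers can therefore be specified through $u$. The functional $\rho_p(Y):=\|Y_+\|_p$ belongs to the class of Section 3 and is 1-Lipschitz.

**Theorem 3.** *Let $\pi=e^{-V}$ with $V:\mathbb R^d\to\mathbb R$ convex and $S=\nabla V\in L^p$. Let $g$ be any convex, $L$-Lipschitz function. For $\rho=\rho_p$ and $c=0$,*
$$\sup\frac{|Q-\tilde Q|}{\|v-\tilde v\|_\infty}=2\|\hat g(S)\|_p,$$
*where the supremum is over all pairs of linear followers with compact feasible sets and $0<\|v-\tilde v\|_\infty<\infty$.*

*Proof.* Denote the supremum by $K^*$. The upper bound is (5). For the lower bound, assume $\|\hat g(S)\|_p>0$. Replacing a polyhedral pair $(u,\tilde u)$ by $(tu,t\tilde u)$ and letting $t\to\infty$ gives
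$$|J(u)-J(\tilde u)|\le K^*\|u-\tilde u\|_\infty,\qquad J(u):=\|\hat g(\nabla u)\|_p.\tag{6}$$

Let $u$ be the maximum of finitely many, and at least two, affine functions $l_i$. Suppose that their slopes are distinct points of differentiability of $\hat g$ and that $J(u)>0$. Let $u_2$ be the second largest of the $l_i$, and put
$$w_r=\min\{1,(u-u_2)/r\}\qquad(r>0).$$
For $0<\theta:=\varepsilon/r\le1/2$,
$$u-\varepsilon w_r=\max\Big\{u-\varepsilon,\ \max_{i\ne k}\big((1-\theta)l_i+\theta l_k\big)\Big\}.$$
Hence $\tilde u=u-\varepsilon w_r+\varepsilon/2$ is convex and polyhedral, with $\|u-\tilde u\|_\infty\le\varepsilon/2$. Since the gradients take finitely many values, as $\varepsilon\to0$ one has
$$J(u)-J(\tilde u)=\varepsilon\,\mathbb E[G^\top\nabla w_r]+o(\varepsilon),\qquad G:=\Big(\frac{\hat g(\nabla u)}{J(u)}\Big)^{p-1}\nabla\hat g(\nabla u).$$

The field $G$ is constant on each cell where a single $l_i$ is maximal, and $w_r$ vanishes on the cell boundaries. So $w_rG$ is bounded and Lipschitz, with divergence $G^\top\nabla w_r$. Integration by parts gives $\mathbb E[G^\top\nabla w_r]=\mathbb E[w_rG^\top S]$. Letting first $\varepsilon\to0$ and then $r\to0$ in (6) yields
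$$\tfrac12K^*\ge\mathbb E[G^\top S]\ge J(u)-L\|S-\nabla u\|_p.\tag{7}$$
The last step uses Euler's identity $\nabla\hat g(a)^\top a=\hat g(a)$ and Hölder's inequality.

It remains to make $\|S-\nabla u\|_p$ small. For large $k$, let $V_k$ be the supremum of the affine minorants of $V$ whose slopes have norm at most $k$. Then $\|\nabla V_k\|\le k$, and $\nabla V_k=S$ almost everywhere on $\{\|S\|\le k\}$. Thus $\nabla V_k\to S$ in $L^p$.

The points of differentiability of $\hat g$ are dense. Each $V_k$ is therefore a locally uniform limit of maxima $u$ whose slopes are as required above and bounded by $k+1$. Their gradients converge almost everywhere ([17, Theorem 24.5]), hence in $L^p$. So the right-hand side of (7) comes arbitrarily close to $\|\hat g(S)\|_p$. ∎

The next result quantifies what is lost when $g$ is not convex.

**Theorem 4.** *Assume (A1) and (F2). Let $\|By\|\le R$ on both feasible sets and $\|v-\tilde v\|_\infty\le\alpha$. Put $I_1=\mathbb E\|S\|$.*

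*(a) If $g=g_1-g_2$ with $g_1,g_2$ convex and $L$-Lipschitz, then*
$$|Q-\tilde Q|\le4\Lambda LR\,(\alpha I_1/R)^{1/p}.$$

*(b) If $g$ is $L$-Lipschitz, then*
$$|Q-\tilde Q|\le2\Lambda LR\,\big(\alpha I_1/(2R)\big)^{\min\{1/2,\,1/p\}}.$$

*For standard Gaussian noise, neither exponent can be increased with a constant depending only on $\Lambda,L,R,p$ and $d$.*

*Proof.* Put $u=-v$, $\tilde u=-\tilde v$, $Y=c+g(\nabla u)$ and $\tilde Y=c+g(\nabla\tilde u)$.

(a) The function $(c+g-t)_+=\max\{c+g_1-t,\,g_2\}-g_2$ is a difference of convex, $L$-Lipschitz functions. Applying (5) to each of them, with the expectation on $L^1$, gives
$$|\mathbb E(Y-t)_+-\mathbb E(\tilde Y-t)_+|\le\varepsilon:=4L\alpha I_1.$$
Moreover $|Y-\tilde Y|\le\Delta:=4LR$. Let $F,\tilde F$ be the quantile functions of $Y,\tilde Y$, and set $\theta=\min\{1,\varepsilon/\Delta\}$. The identity $\int_\tau^1F=\min_t\{(1-\tau)t+\mathbb E(Y-t)_+\}$ shows that
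$$\int_\tau^1(F-\tilde F)\le\min\{\varepsilon,\Delta(1-\tau)\}=\int_\tau^1\Delta\mathbf 1_{(1-\theta,1)}\qquad(0<\tau<1).$$
For uniformly distributed $U$, this means $F(U)\le_{\rm icx}\tilde F(U)+\Delta\mathbf 1_{\{U>1-\theta\}}$. Lemma 1 and symmetry give $|Q-\tilde Q|\le\Lambda\Delta\theta^{1/p}$.

(b) Choose a smooth, convex, Lipschitz $\Phi$ that equals $\|\cdot\|^2/2$ on the ball of radius $R$. Apply (3) to $u$ with $w=\alpha+u-\tilde u$, and to $\tilde u$ with $w=\alpha+\tilde u-u$. Adding the two inequalities gives
$$\mathbb E\|\nabla u-\nabla\tilde u\|^2\le2\alpha RI_1.$$
Since $|Y-\tilde Y|\le L\|\nabla u-\nabla\tilde u\|$, this proves the claim for $p\le2$. For $p>2$, use in addition $\|\nabla u-\nabla\tilde u\|\le2R$.

Now let $\xi$ be standard Gaussian. Suppose that $g$ is not quasiconvex, as for $g=-\|\cdot\|$. Choose $a$, $b$ and a point $e$ between them with $g(e)>\max\{g(a),g(b)\}$, and let $-c$ be this maximum. Take
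$$u=\max\{a^\top\xi,\ b^\top\xi\},\qquad\tilde u=\max\{u,\ e^\top\xi+\alpha\}.\tag{8}$$
Then $0\le\tilde u-u\le\alpha$, and $\nabla\tilde u=e$ on the slab $\{|(a-b)^\top\xi|<\alpha\}$. For $\rho_p$ one gets $Q=0$, while $\tilde Q$ is at least a constant multiple of $\alpha^{1/p}$ for small $\alpha$.

For the exponent $1/2$, one coordinate suffices, so let $d=1$. Take
$$\tilde u=\max_{|a|\le1}\Big(a\xi-\frac{a^2}2\Big),\qquad u=\max_{|a|\le1,\ a\in\mathbb Z/N}\Big(a\xi-\frac{a^2}2\Big).\tag{9}$$
Then $0\le\tilde u-u\le1/(8N^2)$. For $g=\operatorname{dist}(\cdot,\mathbb Z/N)$, one has $\mathbb Eg(u')=0$ and $\mathbb Eg(\tilde u')\ge\pi(1)/(2N)$. ∎

Call a Lipschitz function $g$ *admissible* if for every $R$ there is a constant $K$ with $|Q-\tilde Q|\le K\|v-\tilde v\|_\infty$. The estimate is required for all followers satisfying (F2) and $\|By\|\le R$, all constants $c$, and all 1-Lipschitz $\rho$ from Section 3.

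**Corollary 2.** *Let $\xi$ be standard Gaussian and $g$ be Lipschitz.*

*(a) For $p>1$, all linear perturbations of $g$ are admissible if and only if $g$ is convex.*

*(b) For $p=d=1$, $g$ is admissible if and only if it is a difference of convex Lipschitz functions on every bounded interval.*

*Proof.* Sufficiency follows from Theorems 1 and 4(a).

(a) If $g$ is not convex, it exceeds one of its chords. Adding a linear function that makes this chord horizontal destroys quasiconvexity, and (8) applies.

(b) Let $g$ be admissible and let $-R=a_0<\dots<a_N=R$. Denote by $\sigma_i$ the difference quotient of $g$ on $[a_{i-1},a_i]$. Let $\mathcal I\subseteq\{1,\dots,N-1\}$ contain no consecutive indices.

Choose a convex polyhedral $u$ whose slopes are exactly the $a_i$ with $i\notin\mathcal I$ and whose kinks lie in $[-1,1]$. For $i\in\mathcal I$, let $t_i$ be the kink between the slopes $a_{i-1}$ and $a_{i+1}$. Let $\tilde u$ be the maximum of $u$ and the functions $u(t_i)+\alpha+a_i(\xi-t_i)$, $i\in\mathcal I$. Then $0\le\tilde u-u\le\alpha$.

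For small $\alpha$, the slope $a_i$ is taken exactly between $t_i-\alpha/(a_i-a_{i-1})$ and $t_i+\alpha/(a_{i+1}-a_i)$. Therefore
$$\mathbb Eg(\tilde u')-\mathbb Eg(u')=\alpha\sum_{i\in\mathcal I}\pi(t_i)(\sigma_i-\sigma_{i+1})+o(\alpha).$$
Splitting the indices by parity and by the sign of $\sigma_i-\sigma_{i+1}$ gives $\sum_i|\sigma_i-\sigma_{i+1}|\le4K/\pi(1)$. Boundedness of these sums over all partitions characterizes differences of convex Lipschitz functions ([15, Section 14]). ∎

For $p=1$, the noise distributions that permit a Lipschitz estimate can also be characterized.

**Proposition 2.** *Let $p=1$ and let $\xi$ have an arbitrary law $\pi$. The following are equivalent.*

*(a) There is a constant $K$ such that $|Q-\tilde Q|\le K\|v-\tilde v\|_\infty$ for all linear followers with compact feasible sets, all convex 1-Lipschitz $g$ and all 1-Lipschitz $\rho$ from Section 3.*

*(b) The law $\pi$ has a density of bounded variation.*

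*Proof.* Assume (b). The mollified densities satisfy (A1), with $\mathbb E\|S\|$ bounded by the total variation of the density, and they converge to it in $L^1$. Since $f$ and $\tilde f$ are bounded, (5) passes to the limit.

Assume (a), and let $w\in C_c^\infty$ with $0\le w\le1$. For large $t$, both $u=t\sum_i(1+\xi_i^2)^{1/2}$ and $\tilde u=u+w$ are convex. The function $u$ is a uniform limit of convex polyhedral minorants, because each summand is. Adding tangent planes of $\tilde u$ along a fine net of $\operatorname{supp}w$ to these maxima gives the same for $\tilde u$.

The responses of the corresponding followers are uniformly bounded subgradients. They converge pointwise to $\nabla u$ and $\nabla\tilde u$ ([17, Theorem 24.5]). Taking the expectation for $\rho$ and coordinate functions for $g$ yields $|\int\partial_iw\,d\pi|\le K$.

A test function $w$ with $|w|\le1$ can be written as $(w+\chi)-\chi$, with a cutoff $\chi$ equal to one on its support. It thus satisfies the same bound with $3K$. Hence the distributional derivatives of $\pi$ are finite measures, and the mollifications of $\pi$ are bounded in $W^{1,1}$. Compactness in $BV$ ([1, Theorem 3.23]) gives (b). ∎

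*Remark 5.* Three further restrictions are needed even for $d=1$ and $g(a)=a$.

- Quantile criteria, which are not convex, admit no modulus of continuity. For Gaussian noise and $u=(\xi-t)_+$, a quantile of $u'(\xi)$ jumps as $t$ varies.
- For $p>1$, bounded variation is not enough. If $\xi$ is uniform on $[-1,0]$, the followers $\xi_+$ and $(\xi+\alpha)_+$ give the values $0$ and $\alpha^{1/p}$ under $\rho_p$, for $\alpha\le1$.
- The cost $c$ cannot in general depend on $\xi$. In (9), the choice $c=-\tilde u'(\xi)$ and $\rho=\rho_1$ gives a difference of order $1/N$.

## 7. Implications.

Assume (A1), (A2) and either (F1) with convex, $L$-Lipschitz $g$, or (T1) and (T2). In the latter case put $B=2D$ and $j_0=j$. Let $\eta$ take values in a closed set $H$, and assume that

- **(S1)** for $(x,\eta)\in X\times H$, the set $P(x,\eta)=\{y\mid Ay\le h_0(x,\eta)\}$ lies in $\{\|y\|\le R\}$ and contains a point with slack at least $\kappa>0$ in every row,
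- **(S2)** on $X\times H$, one has $2R\|D\|+\|j_0\|\le M$, and $c$, $j_0$ and every component of $h_0$ are $\ell$-Lipschitz, and
- **(S3)** $\xi$ is independent of $\eta$, has law $\pi$, and $(1+\|\xi\|)(1+\|S\|)\in L^p$.

Let $\rho$ be $\Lambda$-Lipschitz. If $c$ is bounded, the second part of Lemma 1 allows any $\rho$ from Section 3. Write $W_p$ for the Wasserstein distance, and let $\lambda,\lambda'$ be laws on $H$ with finite $p$-th moments.

**Corollary 3.** *Under these assumptions, for all $x,x'\in X$,*
$$|Q(x,\pi\otimes\lambda)-Q(x',\pi\otimes\lambda')|\le K\big(\|x-x'\|+W_p(\lambda,\lambda')\big),\tag{10}$$
*where*
$$K=\Lambda\ell\left(1+\frac{2RL\|B\|}{\kappa}+2R\,\Big\|\Big(1+\frac{2(M+\|B\|\|\xi\|)}{\kappa}\Big)\hat g(S)\Big\|_p\right).$$
*The optimal value $\lambda\mapsto\inf_XQ(\cdot,\pi\otimes\lambda)$, if finite, is $K$-Lipschitz, even for noncompact $X$. Every optimal decision for $\lambda'$ is $2KW_p(\lambda,\lambda')$-optimal for $\lambda$.*

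*Proof.* Take an optimal coupling $(\eta,\eta')$ independent of $\xi$, and put $\varepsilon=\ell(\|x-x'\|+\|\eta-\eta'\|)$. As in [16], move any point of $P(x,\eta)$ by the fraction $\varepsilon/(\varepsilon+\kappa)$ towards a Slater point of $P(x',\eta')$. The result lies in $P(x',\eta')$. By symmetry, the two sets have Hausdorff distance at most $2R\varepsilon/\kappa$.

On $\{\|y\|\le R\}$, the follower's objective has Lipschitz constant $M+\|B\|\|\xi\|$. Under (T1), this is meant after translating by $\xi$. Changing $j_0$ alters the objective by at most $R\varepsilon$. Hence (V) holds with $v_0=0$ and
$$\delta=R\varepsilon+\frac{2R\varepsilon}{\kappa}\big(M+\|B\|\|\xi\|\big).$$

Apply (4) with $(\eta,\eta')$ in the role of $\eta$, and add $\Lambda\|\varepsilon\|_p$ for the change in $c$. Independence of $\varepsilon$ and $\xi$ gives (10). The remaining claims follow because (10) is uniform in $x$. ∎

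*Remark 6.* No bound of this form holds for the solution mapping, even in the settings of [7]. For $0<\varepsilon\le1$, minimize $y_1^2+(y_2-1)^2$ over $y\in[-2,2]^2$ subject to $y_2\le0$ and $\varepsilon y_1+y_2\le h$. For $-\varepsilon^2\le h\le0$, the solution is $(h/\varepsilon,0)$. Its Lipschitz constant in $h$ is thus $1/\varepsilon$, although (S1) holds with $R=3$ and $\kappa=1/2$.

For a linear leader's cost, the noise itself may be discretized as well.

**Corollary 4.** *In Corollary 3, let (F1) hold with $d=1$ and $g(a)=a$. Let $\pi'$ be any law on $\mathbb R$ with $W_\infty(\pi,\pi')<\infty$. Then (10) remains true with $Q(x',\pi'\otimes\lambda')$ as the second term if*
$$2\Lambda R\|B\|\,\|S_+\|_p\,W_\infty(\pi,\pi')$$
*is added to the right-hand side.*

*Proof.* Put $\tau=W_\infty(\pi,\pi')$ and choose a coupling with $|\xi'-\xi|\le\tau$, independent of $\eta'$. Let $u=-v(x',\cdot,\eta')$. Almost surely, every subgradient of $u$ at $\xi'$ lies between $u'(\xi-\tau)$ and $u'(\xi+\tau)$.

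By monotonicity of $\rho$, the value $Q(x',\pi'\otimes\lambda')$ lies between the objectives under $\pi\otimes\lambda'$ of the two followers with costs $j_0\pm\tau B^\top$. Their optimal values differ from $v$ by at most $\tau R\|B\|$. The claim follows from (5) and (10). ∎

*Remark 7.* These estimates complement the theorems of [7], which need no noise and allow general weak perturbations. The distance $W_\infty$ in Corollary 4 cannot be replaced by $W_1$. For Gaussian noise and $u=\xi_+$, reflecting the mass of $(0,\tau)$ at the origin changes $\mathbb Eu'(\xi)$ by an amount of order $\tau$, at a transport cost of order $\tau^2$.
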